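\documentclass[journal,onecolumn]{IEEEtran}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{booktabs}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\HH}{\mathrm{H}}
\newcommand{\Hrate}{\overline{\mathrm{H}}}
\newcommand{\db}{\bar d}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\RDM}{\mathcal{R}_{\mathrm{DM}}}
\newcommand{\RVTR}{\mathcal{R}_{\mathrm{VTR}}}
\newcommand{\Rstar}{\mathcal{R}_{\star}}

\begin{document}

\title{A Short Proof of a Run-Length Lower Bound on the Capacity of the
Binary Deletion Channel via Separating Zeros from Ones}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Khodaiemehr, Feng, and Duman proved a lower bound on the capacity of the binary deletion channel
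for every finite-support run-length law, every deletion probability $0<d<1$, and every context
length. The hardest part of their proof estimates how uncertain the alignment of input and output
remains when both are known. We give a short, self-contained proof of the same bound that avoids
this estimate. Given the input, the deletions of zeros and the deletions of ones are independent.
The conditional output entropy is therefore at most a sum of two terms, in each of which one of the
two deletion patterns is known and the output reduces to a list of binomial counts. This yields
their correction term exactly, and Fano's inequality supplies the rest. One further computation
gives a single-letter achievable rate which, for every finite-support law and $0<d<1$, is at least
their bound at every context length and strictly exceeds the Drinea--Mitzenmacher functional.
\end{abstract}

\section{Introduction}
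\label{sec:intro}

\IEEEPARstart{T}{he} binary deletion channel is a basic model of lost synchronization. It drops
each transmitted bit independently with probability $d$ and delivers the others in order, with no
mark at the gaps. Write $Y$ for the string received when $X^n$ is sent.
Dobrushin~\cite{Dobrushin1967} showed that the capacity is
\begin{equation}
\label{eq:capacity}
C(d)=\lim_{n\to\infty}\frac1n\max_{p_{X^n}}\I(X^n;Y).
\end{equation}
No formula for this limit is known; see~\cite{Mitzenmacher2009} for a survey.

Many lower bounds use inputs whose run lengths are independent and identically distributed (i.i.d.)
with some law $P$. Diggavi and Grossglauser~\cite{DG2006} studied Markov inputs, for which $P$ is
geometric. Drinea and Mitzenmacher (DM)~\cite{DM2007} obtained a functional of $P$ from their jigsaw
decoder, and Rubinstein and Con~\cite{RC2023} searched for good laws to use in it. Kirsch and
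Drinea~\cite{KD2010} used renewal theory to write the information rate as the DM functional plus a
multi-letter conditional entropy. For Markov inputs, Venkataramanan, Tatikonda, and Ramchandran
(VTR)~\cite{VTR2013} gave another decomposition, built on the sequence $S$ that counts the runs
deleted between consecutive output bits. More recently, Papailiopoulos~\cite{Pap2026} obtained
computer-assisted bounds that include finite estimates of the Kirsch--Drinea term, in part by methods
credited there to Chen. Aghajan and Duman~\cite{AD2026} obtained bounds for large $d$ by composing
repetition channels.

Our subject is the main theorem of Khodaiemehr, Feng, and Duman~\cite[Thm.~2]{KFD2026}, which
carries the VTR bound over to all finite-support laws and enlarges its correction term. The only
proof we know of is the original one. It estimates each term of
\begin{equation}
\label{eq:four}
\I(X^n;Y)=\HH(X^n)-\HH(S\mid Y)-\HH(X^n\mid S,Y)+\HH(S\mid X^n,Y),
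\end{equation}
and its longest argument, for the last term, computes posterior laws under side information
tailored to each run. We work instead with $\I(X^n;Y)=\HH(Y)-\HH(Y\mid X^n)$ and obtain two
results, both for finite-support $P$ and $0<d<1$.
\begin{enumerate}
\item \emph{A short proof.}
We bound $\HH(Y\mid X^n)$ by treating the deletions of zeros and of ones separately
(Lemma~\ref{lem:cond}), and $\HH(Y)$ by Fano's inequality (Lemma~\ref{lem:out}). The difference of
the two estimates is exactly the bound of~\cite{KFD2026} (Theorem~\ref{thm:vtr}).
\item \emph{A single-letter rate.}
Evaluating the output entropy rate exactly gives one formula that dominates both that bound and the
DM functional (Theorem~\ref{thm:star}). The proof of Theorem~\ref{thm:vtr} does not depend on this
addition.
\end{enumerate}

Several ingredients come from earlier work. The sequence $S$ is from~\cite{VTR2013}. Our chains of
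runs are those of~\cite{KFD2026} and are close to the groups of~\cite{DM2007}.
Cheraghchi~\cite{Cheraghchi2019}, in proving upper bounds, also applies deletions to runs of one
parity first and sends the merged runs of the other parity through a binomial channel. The entropy
inequality~\eqref{eq:two} is a standard one, familiar from multiple-access channels with independent
inputs~\cite{CT2006}. Our contribution is to apply it to the two deletion patterns and to observe
that this produces the correction term of~\cite{KFD2026}. Apart from~\eqref{eq:capacity}, we use only
the law of large numbers and textbook facts about entropy~\cite{CT2006}.

Section~\ref{sec:model} describes the input and its chains. Section~\ref{sec:vtr} proves the bound
of~\cite{KFD2026}, and Section~\ref{sec:star} derives the single-letter rate.
Section~\ref{sec:discussion} compares the two proofs and raises open questions, and
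Section~\ref{sec:conclusion} sums up.

\section{Model, Renewal Inputs, and Chains}
\label{sec:model}

We fix $0<d<1$ and a law $P$ on $\{1,\dots,Z\}$, and put
\[
\db=1-d,\qquad \mu=\sum_z zP_z,\qquad D=\sum_z P_zd^{\,z}\in(0,1).
\]
Entropies are in bits, $h$ is the binary entropy function, $Y_s^t=(Y_s,\dots,Y_t)$, and
$Y^t=Y_1^t$. Let $b(a)$ be the entropy of $\Bin(a,\db)$. Then $0\le b(a)\le a$, and $b$ is
nondecreasing because adding an independent variable cannot lower entropy. A nonnegative integer
variable with mean $a$ has entropy at most $\log(e(a+1))$. Table~\ref{tab:notation} lists the
variables introduced below.

\begin{table}[!t]
\caption{Notation}
\label{tab:notation}
\centering
\begin{tabular}{@{}ll@{}}
\toprule
Symbol & Meaning\\
\midrule
$L_j$, $N_j$ & bits sent and bits surviving in run $j$\\
$A_j$, $K_j$ & bits sent and bits surviving from run $j$ to the end of its chain\\
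$Y_t$, $J_t$ & the $t$th surviving bit and the index of its input run\\
$S_t$ & number of runs strictly between runs $J_{t-1}$ and $J_t$\\
$\Hrate$, $\HH_\kappa$ & output entropy rate and context entropy, see~\eqref{eq:rates}\\
\bottomrule
\end{tabular}
\end{table}

\subsection{The input and output processes}

\begin{definition}[Renewal input]
The input $X_1,X_2,\dots$ starts with a uniform bit and consists of alternating runs of lengths
$L_1,L_2,\dots$, independent of each other and of that bit. Here $L_j\sim P$ for $j\ge2$, and
$\Pr[L_1=u]=\mu^{-1}\sum_{z\ge u}P_z$ for $u\ge1$.
\end{definition}

Apply the deletions to this infinite input, and let $N_j$ be the number of survivors of run $j$.
The pairs $(L_j,N_j)$ are independent. For $j\ge2$ they have a common law, with $\E N_j=\mu\db$ and
$\Pr[N_j=0]=D$.

Let $Y_t$ be the $t$th surviving bit and $J_t$ the index of its run, and set
\[
J_0=0,\qquad S_t=\max\{J_t-J_{t-1}-1,\,0\}.
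\]
The output for $X^n$ is the prefix $Y=Y^{M_n}$, where $M_n\sim\Bin(n,\db)$ counts the survivors
among the first $n$ bits.

\begin{lemma}[Stationarity]
\label{lem:stat}
The process $(Y_t,S_{t+1})_{t\ge1}$ is stationary, and every $S_t$ has finite entropy.
\end{lemma}

\begin{proof}
The number of bits from position $k$ to the end of its run, inclusive, is a Markov chain in $k$: it
counts down to $1$ and is then redrawn from $P$. The law of $L_1$ is invariant, since
$\Pr[L_1=u+1]+\Pr[L_1=1]P_u=\Pr[L_1=u]$. Each $X_k$ is uniform and independent of this Markov chain,
so the input is stationary.

The positions $\tau_1<\tau_2<\cdots$ of the survivors, with $\tau_0=0$, are independent of the input
and have i.i.d.\ geometric increments. Conditioning on $\tau_t$ shows that the joint law of
$(X_{\tau_t+i})_{i\ge0}$ and $(\tau_{t+i}-\tau_t)_{i\ge0}$ is the same for all $t$, and
$(Y_s,S_{s+1})_{s\ge t}$ is a fixed function of these two sequences. Finally,
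$S_t\le\tau_t-\tau_{t-1}$ has finite mean, hence finite entropy.
\end{proof}

For integers $\kappa\ge1$ we may therefore define the finite quantities
\begin{equation}
\label{eq:rates}
\Hrate=\lim_{k\to\infty}\frac1k\HH(Y^k),\qquad
\HH_\kappa=\HH(S_t\mid Y_{t-\kappa}^t)\quad(\text{any }t>\kappa).
\end{equation}
The second is written $\HH_\pi(S_t\mid Y_{t-\kappa},\dots,Y_t)$ in~\cite{KFD2026}.

\subsection{Chains}

\begin{definition}[Chain]
A \emph{chain} is a maximal set of input positions that carry the same symbol and have no surviving
bit of the other symbol between them.
\end{definition}

Run $j$ is the first run of a chain exactly when $j\le2$ or $N_{j-1}\ge1$. From run $j$ onward, its
chain consists of the runs $j,j+2,\dots,j+2G_j$, where $G_j$ is the number of leading zeros in the
sequence $N_{j+1},N_{j+3},\dots$. Put
\[
A_j=\sum_{i=0}^{G_j}L_{j+2i},\qquad K_j=\sum_{i=0}^{G_j}N_{j+2i}.
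\]
The law of $(L_j,N_j,G_j,A_j,K_j)$ is the same for all $j\ge2$, and we drop the index when $j=2$.
We have $\Pr[G=i]=(1-D)D^i$ for $i\ge0$. Moreover, $G$ is independent of the summands above, which
belong to runs of the other parity. Thus $A$ is a sum of $G+1$ independent samples from $P$,
\[
\E A=\frac{\mu}{1-D},
\]
and $K\sim\Bin(A,\db)$ given $A$. In particular $\HH(K\mid A)=\E\,b(A)<\infty$, just as
$\HH(N\mid L)=\E\,b(L)$.

The remainder $R=A-L=\ones\{N_3=0\}\,A_4$ is independent of $L$, and its two factors are independent
of each other. Let $Q_{r,i}$ be the probability that $i$ independent samples from $P$ sum to $r$, and
let $\Psi_r=\sum_{i\ge0}D^iQ_{r,i}$. Then, for every $f\ge0$ with $f(0)=0$,
\begin{equation}
\label{eq:R}
\Pr[R=r]=(1-D)\Psi_r,\qquad \E f(R)=D\,\E f(A).
\end{equation}

\section{The Venkataramanan--Tatikonda--Ramchandran Functional}
\label{sec:vtr}

\subsection{The correction term}

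The correction term of~\cite{KFD2026} is
\begin{equation}
\label{eq:phi}
\Phi(P,d)=\frac{1-D}{\mu}\sum_{z,r\ge1}P_z\Psi_r\Theta_{z,r},\qquad
\Theta_{z,r}=\HH(W\mid W+W'),
\end{equation}
where $W\sim\Bin(z,\db)$ and $W'\sim\Bin(r,\db)$ are independent. (There, $\Theta_{z,r}$ is written
out as an average of hypergeometric entropies.) By the chain rule,
$\Theta_{z,r}=b(z)+b(r)-b(z+r)$, which vanishes at $r=0$. Hence~\eqref{eq:R} gives
\begin{equation}
\label{eq:phi-id}
\Phi(P,d)=\frac{\E[b(L)+b(R)-b(A)]}{\mu}
=\frac{\HH(N\mid L)}{\mu}-\frac{1-D}{\mu}\HH(K\mid A).
\end{equation}

\subsection{An upper bound on $\HH(Y\mid X^n)$}

\begin{lemma}[Conditional output entropy]
\label{lem:cond}
\[
\limsup_{n\to\infty}\frac1n\HH(Y\mid X^n)\le\frac{1-D}{\mu}\,\HH(K\mid A).
\]
\end{lemma}

\begin{proof}
\emph{Step 1: separating the symbols.}
Let $F$ be a function of two independent finite-valued variables $U$ and $V$. Then
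$\I(U;F)\le\I(U;F,V)=\I(U;F\mid V)=\HH(F\mid V)$, that is,
\begin{equation}
\label{eq:two}
\HH(F)\le\HH(F\mid U)+\HH(F\mid V).
\end{equation}
Let $U$ record which zeros of $X^n$ are deleted, and let $V$ do the same for the ones. Given $X^n$,
they are independent and determine $Y$. Therefore
\[
\HH(Y\mid X^n)\le\HH(Y\mid X^n,U)+\HH(Y\mid X^n,V).
\]

\emph{Step 2: one binomial count per chain.}
Given $(X^n,U)$, the surviving zeros cut the ones of $X^n$ into known classes, namely the chains of
ones restricted to $\{1,\dots,n\}$. The output is then determined by the number of survivors in each
class. For a class of size $a$ this number has conditional law $\Bin(a,\db)$. So
$\HH(Y\mid X^n,U)$ is at most the expected sum of $b(a)$ over these classes. In the same way,
$\HH(Y\mid X^n,V)$ is at most the corresponding sum for the chains of zeros.

Let $E_j$ be the event that run $j$ is the first run of a chain and begins at a position at most
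$n$. That chain has size $A_j$, and $b$ is nondecreasing, so
\begin{equation}
\label{eq:sum}
\HH(Y\mid X^n)\le\sum_{j=1}^n\E\bigl[\ones_{E_j}\,b(A_j)\bigr].
\end{equation}

\emph{Step 3: counting chains.}
The terms $j=1,2$ contribute at most the constant $\E[A_1+A_2]$. For $j\ge3$, the event
\[
E_j=\{N_{j-1}\ge1,\ L_1+\dots+L_{j-1}<n\}
\]
involves only runs before $j$. It is thus independent of $A_j$, and term $j$ equals
$\Pr[E_j]\,\HH(K\mid A)$. Fix $c>1/\mu$ and let $m=\lceil cn\rceil$. For $3\le j\le m$ we have
$\Pr[E_j]\le1-D$. For $j>m$ we have $\Pr[E_j]\le\Pr[L_1+\dots+L_m<n]$, which tends to zero by the
weak law of large numbers. The sum~\eqref{eq:sum} is therefore at most
$cn(1-D)\HH(K\mid A)+o(n)$. Divide by $n$, let $n\to\infty$, and let $c\downarrow1/\mu$.
\end{proof}

\subsection{A lower bound on $\HH(Y)$}

\begin{lemma}[Output entropy]
\label{lem:out}
For every $\kappa\ge1$,
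\[
\liminf_{n\to\infty}\frac1n\HH(Y)\ \ge\ \db\,\Hrate\ \ge\ \frac{\HH(N)}{\mu}-\db\,\HH_\kappa .
\]
\end{lemma}

\begin{proof}
\emph{First inequality.}
Let $k=\lfloor\db n\rfloor$. Given $Y$, at most $(k-M_n)^+$ bits of $Y^k$ are unknown, and
$\E(k-M_n)^+\le\sqrt{\operatorname{Var}M_n}\le\sqrt n$. Hence
$\HH(Y)\ge\HH(Y^k)-\sqrt n=n\db\,\Hrate-o(n)$.

\emph{Second inequality.}
Fix $c>\mu\db$, and now let $k=\lceil cm\rceil$ with $m\to\infty$. The pair $(Y^k,S^k)$ determines
$J_1,\dots,J_k$. Indeed, $J_t=J_{t-1}$ if $t\ge2$, $S_t=0$, and $Y_t=Y_{t-1}$, and otherwise
$J_t=J_{t-1}+S_t+1$. The estimate $|\{t\le k:J_t=j\}|$ equals $N_j$ for all $j\le m$ unless
$N_1+\dots+N_m>k$. By the weak law, this exception has vanishing probability. Since $N^m$ takes at
most $(Z+1)^m$ values, Fano's inequality gives $\HH(N^m\mid Y^k,S^k)=o(m)$. Consequently
\[
(m-1)\HH(N)\le\HH(N^m)\le\HH(Y^k)+\sum_{t=1}^k\HH(S_t\mid Y^k)+o(m)
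\le k\,(\Hrate+\HH_\kappa)+o(m).
\]
In the last step, each summand with $t>\kappa$ is at most $\HH_\kappa$, and the first $\kappa$
summands are bounded by Lemma~\ref{lem:stat}. Thus $\HH(N)\le c\,(\Hrate+\HH_\kappa)$, and we let
$c\downarrow\mu\db$.
\end{proof}

\subsection{The bound}

\begin{theorem}[{Khodaiemehr--Feng--Duman~\cite[Thm.~2]{KFD2026}}]
\label{thm:vtr}
Let $P$ have finite support, let $0<d<1$, and let $\kappa\ge1$ be an integer. Then
\[
C(d)\ \ge\ \RVTR(P,d;\kappa):=\frac{\HH(P)}{\mu}-\db\,\HH_\kappa-\frac{\HH(L\mid N)}{\mu}+\Phi(P,d).
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:capacity}, $C(d)\ge\liminf_n\frac1n[\HH(Y)-\HH(Y\mid X^n)]$.
Lemmas~\ref{lem:cond} and~\ref{lem:out} and the identity~\eqref{eq:phi-id} now give
\begin{equation}
\label{eq:main}
C(d)\ \ge\ \db\,\Hrate-\frac{1-D}{\mu}\HH(K\mid A)
\ \ge\ \frac{\HH(N)-\HH(N\mid L)}{\mu}-\db\,\HH_\kappa+\Phi(P,d).
\end{equation}
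Finally, $\HH(N)-\HH(N\mid L)=\I(L;N)=\HH(P)-\HH(L\mid N)$.
\end{proof}

\section{A Single-Letter Rate and the Drinea--Mitzenmacher Functional}
\label{sec:star}

The proof of Theorem~\ref{thm:vtr} is complete. We now go further and evaluate the middle expression
in~\eqref{eq:main}, which does not involve $\kappa$.

\subsection{The output entropy rate}

Let $q$ be the law of $K$ given $N\ge1$, and let $\nu$ be its mean. It is known that the output
again has independent runs, and the entropy rate of such a process is also known; see,
e.g.,~\cite{DM2007,KM2013}. We include the proofs.

\begin{lemma}[Output runs]
\label{lem:runs}
The lengths $T_2,T_3,\dots$ of the output runs after the first are i.i.d.\ with law $q$. Moreover,
\[
q_k=(1+D)\Pr[K=k]\quad(k\ge1),\qquad \nu=(1+D)\,\db\,\E A,\qquad \Hrate=\frac{\HH(q)}{\nu}.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: independence.}
Consider the event that output run $i$ begins in input run $j$ and that $T_1,\dots,T_{i-1}$ have
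prescribed values. It is the intersection of $\{N_j\ge1\}$ with an event determined by $N^{j-1}$,
and on it $T_i=K_j$. If $i\ge2$, then $j\ge2$, and the conditional law of $T_i$ is $q$. For $i=1$,
the same conditioning and $K_j\le Z(G_j+1)$ give $\E T_1\le Z/(1-D)$.

\emph{Step 2: the law.}
Since $K=N+\ones\{N_3=0\}K_4$ with $N$, $N_3$, and $K_4$ independent,
\[
\Pr[K=k]=(1-D)q_k+D^2\Pr[K=k]\qquad(k\ge1).
\]
This gives the formula for $q_k$, and $\E K=\db\,\E A$ gives the one for $\nu$.

\emph{Step 3: the entropy rate.}
Let $\sigma=T_1+\dots+T_r$ and $k=\lfloor r\nu\rfloor$. Then $\E|\sigma-k|=o(r)$ by the law of large
numbers in $L^1$, and $\HH(\sigma)=O(\log r)$ because $\E\sigma=O(r)$. Each of the strings $Y^\sigma$
and $Y^k$ is determined by the other, the value of $\sigma$, and at most $|\sigma-k|$ further bits.
Their entropies thus differ by $o(r)$. The string $Y^\sigma$ is equivalent to $(Y_1,T_1,\dots,T_r)$,
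whose entropy is $r\HH(q)+O(1)$. Dividing by $k$ finishes the proof.
\end{proof}

\subsection{Comparison of the functionals}

For $z\ge1$, $r\ge0$, and $1\le k\le z+r$, let $\Gamma_{z,r,k}=\binom{z+r}{k}-\binom{r}{k}\ge1$.
The functional of~\cite{DM2007}, in the form recorded in~\cite[Thm.~1]{KFD2026}, is
\begin{align*}
\RDM(P,d)&=-h(d)+\frac{\db}{\nu}\bigl(\HH(q)+\Lambda\bigr),\\
\Lambda&=\sum_{z\ge1}\ \sum_{i,r,s\ge0}\ \sum_{k=1}^{z+r}
P_zQ_{r,i}Q_{s,i}\,\db^{\,k}d^{\,z+r+s-k}\,\Gamma_{z,r,k}\log\Gamma_{z,r,k}.
\end{align*}

\begin{theorem}[Single-letter bound]
\label{thm:star}
Let $P$ have finite support and let $0<d<1$. Then
\[
C(d)\ \ge\ \Rstar(P,d):=\frac{1}{\E A}\Bigl[\I(A;K)-h\Bigl(\frac{D}{1+D}\Bigr)\Bigr].
\]
Moreover, $\Rstar(P,d)\ge\RVTR(P,d;\kappa)$ for every $\kappa\ge1$, and $\Rstar(P,d)>\RDM(P,d)$.
\end{theorem}

\begin{proof}
\emph{Step 1: the formula.}
By Lemma~\ref{lem:runs}, $\Pr[K\ge1]=1/(1+D)$, and $q$ is also the law of $K$ given $K\ge1$. Hence
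$\HH(K)=h\bigl(D/(1+D)\bigr)+\HH(q)/(1+D)$, and
\begin{equation}
\label{eq:star}
\Rstar(P,d)=\frac{\db}{\nu}\HH(q)-\frac{\HH(K\mid A)}{\E A}
=\db\,\Hrate-\frac{1-D}{\mu}\HH(K\mid A).
\end{equation}
So~\eqref{eq:main} reads $C(d)\ge\Rstar\ge\RVTR$.

\emph{Step 2: the DM functional.}
Let $\beta_a(k)=\binom ak\db^{\,k}d^{\,a-k}$ and
\[
g(a)=\sum_{k=0}^a\beta_a(k)\log\binom ak=a\,h(d)-b(a).
\]
In $\Lambda$, sum over $s$ using $\sum_sQ_{s,i}d^{\,s}=D^i$, and then over $i$. By~\eqref{eq:R},
\[
(1-D)\Lambda=\E\sum_{k=1}^{A}\bigl[\beta_A(k)-d^{\,L}\beta_R(k)\bigr]\log\Gamma_{L,R,k}.
\]
The bracket is positive, and $\Gamma_{L,R,k}\le\binom Ak$. This inequality is strict for $k=1$ on
the event $\{R\ge1\}$, which has probability $D>0$. Replace $\Gamma_{L,R,k}$ by $\binom Ak$, and then
use $\binom Ak\ge\binom Rk$ in the subtracted term. With~\eqref{eq:R} again, we get
\[
(1-D)\Lambda<\E\bigl[g(A)-d^{\,L}g(R)\bigr]=(1-D^2)\,\E g(A).
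\]
Therefore
\[
\frac{\db}{\nu}\Lambda<\frac{\E g(A)}{\E A}=h(d)-\frac{\HH(K\mid A)}{\E A},
\]
and comparison with~\eqref{eq:star} gives $\RDM<\Rstar$.
\end{proof}

\section{Discussion and Open Problems}
\label{sec:discussion}

\subsection{Comparison with the original proof}

The main saving is in the correction term. The six-step proof of~\cite[Lemma~8]{KFD2026} indexes
chains by anchors and lengths, shows that the resulting events are disjoint, builds side information
for each run, identifies a hypergeometric posterior, discards incomplete runs, and resums over the
positions within a chain. Here~\eqref{eq:two} is applied once to the whole block. Because the
resulting estimate is an upper bound, a chain cut by the end of the block can simply be replaced by
the full chain.

The other terms of~\eqref{eq:four} are handled in~\cite{KFD2026} by the entropy rate of the renewal
input and by two lemmas on sequences of random length~\cite[Lemmas~6 and~7]{KFD2026}. In our proof,
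$\HH(X^n)$ and $\HH(X^n\mid S,Y)$ do not occur, and $S$ appears only in a prefix of fixed length.
The three applications of Hoeffding's inequality and the use of Wald's identity are no longer
needed.

To evaluate $\HH_\kappa$ numerically, \cite{KFD2026} also develops a hidden Markov filter. We have
not rederived that filter, which is not part of Theorem~\ref{thm:vtr}. It is not needed for
$\Rstar$, which depends only on $D$ and the joint law of $(A,K)$.

\subsection{Further questions}

We have not repeated the numerical work of~\cite{KFD2026}, and we claim no new numerical values. By
Theorem~\ref{thm:star}, $\Rstar$ is at least as large as both functionals optimized there at every
finite-support law, so a single search could replace their two. The size of the gain remains to be
computed, as does the comparison with the bounds of~\cite{Pap2026}.

The slack in~\eqref{eq:two} is exactly $\I(U;V\mid F)$. Step~1 of Lemma~\ref{lem:cond} therefore
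discards $\I(U;V\mid X^n,Y)$, the dependence that observing the output creates between the two
deletion patterns. Any lower bound on this quantity that grows linearly in $n$ could be added to
$\Rstar$. We leave open whether there is a useful one in single-letter form.

\section{Conclusion}
\label{sec:conclusion}

Given the input, the output of the deletion channel has at most one binomial entropy per chain, on
average. Together with Fano's inequality, this proves the bound of Khodaiemehr, Feng, and Duman for
every finite-support run-length law, every $0<d<1$, and every context length. For the same laws and
deletion probabilities, it also gives a single-letter rate that implies both their bound and that of
Drinea and Mitzenmacher.

\end{document}
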